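# A SHORT PROOF OF THE UNIFORM CONSISTENCY OF KERNEL ESTIMATES OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Silverman (1978) proved that the kernel estimate of a uniformly continuous density on the real line is strongly uniformly consistent when the window width satisfies $h\to0$ and $(nh)^{-1}\log n\to0$. A self-contained proof of about a page is given, valid for every right-continuous integrable kernel of bounded variation with integral one. It controls the supremum of a product of independent factors through its total variation, and needs no Gaussian approximation, symmetrization, covering numbers or union bound over a grid. Further elementary arguments recover Silverman's exact rates, for the same kernels and densities, when $h\to0$ and $(nh)^{-1}\log(1/h)\to0$; the almost sure bounds also require $\sum h^\Lambda<\infty$ for some $\Lambda$. His necessary and sufficient conditions for estimating derivatives are recovered under smoothness and integrability assumptions and a condition on the Fourier transform of the kernel.

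*Key words and phrases.* Kernel density estimate, uniform consistency, maximal inequality, bounded variation, rates of convergence.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent real observations with density $f$. For a kernel $K$ and a window width $h=h(n)>0$, the estimate of Rosenblatt (1956) is

$$f_n(x)=(nh)^{-1}\sum_{i=1}^n K\{(x-X_i)/h\}.\tag{1}$$

The main theorem of Silverman (1978), his Theorem A, concerns uniformly continuous $f$ and suitable kernels of bounded variation. It states that $\sup|f_n-f|\to0$ a.s. whenever $h\to0$ and $(nh)^{-1}\log n\to0$. His proof combines the strong approximation of Komlós, Major and Tusnády (1975), the Gaussian continuity bounds of Garsia (1970) and, for wide windows, the theorem of Nadaraya (1965).

Several other routes are known; see Wied and Weißbach (2012) for a survey. Bertrand-Retali (1978) and Devroye and Wagner (1980) obtained multivariate results, the latter by approximating the kernel with step functions and controlling the empirical measure of small rectangles. Stute (1982a, b) worked with the oscillations of the empirical process. Pollard (1984, Chapter II) used symmetrization and covering numbers, and Giné and Guillou (2002) and Einmahl and Mason (2005) used Talagrand's inequality. Recently Portier (2026) gave an elementary treatment of nonnegative piecewise monotone kernels, based on a ghost sample, random signs, a convexity lemma and a bound on shatter coefficients. Several of these works give more than is attempted here, such as uniformity in $h$.

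Those arguments need a stage in which the continuum of points $x$ is reduced to a controlled number of cases. The proof below has no such stage. The exponential of a sum of independent random functions is a product of independent factors. Its supremum is at most its value at one point plus its total variation, and the expected variation can be read off from the product rule. The usual exponential moment bound therefore holds for the supremum over the whole line, at the cost of a factor $7n$. The condition on $h$ absorbs this factor.

The exponential moment method is Bernstein's, and bounding a maximum through crossings or variation is the idea of Rice's method. The closest argument known to me is Proposition 2 of Biermé and Desolneux (2012). It bounds the mean number of crossings of a sum of independent smooth processes by separating the derivative of one summand from the other summands. I have not seen the maximal inequality of Section 2 elsewhere.

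Section 3 deduces Theorem A. It then treats Silverman's Theorem B, on exact rates, which needs a separate and longer argument. Section 4 treats his Theorem C, on derivatives. All three are proved under hypotheses no stronger than his, but novelty is claimed only for the method. The proof of the main theorem consists of Section 2 and the paragraphs immediately following its statement.

Suprema, infima and integrals without a stated range are over the real line. The distribution function of $X_1$ is $F$.

## 2. Preliminary results

The first proposition is the maximal inequality.

**PROPOSITION 1.** *Let $Y_1,\dots,Y_n$ be independent processes on the real line. Suppose their paths are right-continuous, are bounded in absolute value by a constant $V>0$, and have total variation at most $2V$. Suppose that $\mathbb EY_i(x)=0$ and $\mathbb EY_i(x)^2\le\sigma^2$ for all $i$ and $x$. Put $S=\sum Y_i$. Then, for $|\lambda|\le1/V$,*

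$$\mathbb E\sup_x e^{\lambda S(x)}\le 7n\exp(n\lambda^2\sigma^2).\tag{2}$$

PROOF. Put $U_i=e^{\lambda Y_i}$ and $U=\prod U_i=e^{\lambda S}$. On $[-1,1]$ the function $e^y$ is at most $1+y+y^2$ and has slope at most $e$. Hence $\mathbb EU_i(x)\le m:=\exp(\lambda^2\sigma^2)$, and each path of $U_i$ has variation at most $2e$.

Changing one factor at a time gives

$$U(y)-U(x)=\sum_{i=1}^n\{U_i(y)-U_i(x)\}\prod_{j<i}U_j(y)\prod_{j>i}U_j(x).$$

The $n$ factors in each term are independent, so

$$\mathbb E|U(y)-U(x)|\le m^{n-1}\sum_{i=1}^n\mathbb E|U_i(y)-U_i(x)|.$$

For any points $x_0<\dots<x_p$ it follows that

$$\mathbb E\max_kU(x_k)\le\mathbb EU(x_0)+\sum_{k=1}^p\mathbb E|U(x_k)-U(x_{k-1})|\le m^n+2en\,m^{n-1}\le7n\,m^n.$$

The bound does not depend on the points. Let them increase to the set of rationals; monotone convergence and right-continuity give (2). ∎

The second proposition is the classical estimate of the bias; compare Parzen (1962).

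**PROPOSITION 2.** *Let $K$ be integrable with $\int K=1$, and let $g$ be bounded and uniformly continuous. Then $\int K(u)g(x-hu)\,du\to g(x)$ uniformly in $x$ as $h\to0$.*

PROOF. If $w$ is the modulus of continuity of $g$, the error is at most $\int|K(u)|\,w(h|u|)\,du$. This tends to zero by dominated convergence. ∎

## 3. Estimation of the density

The following condition on the kernel is used throughout this section.

**(K)** $K$ is right-continuous, integrable and not identically zero, and has finite total variation $V$.

Such a kernel tends to zero at $\pm\infty$, so $|K|\le V/2$ and $0<R:=\int K^2<\infty$. Silverman's Theorem A assumes in addition that $K$ is uniformly continuous and that $\int|x\log|x||^{1/2}|dK(x)|<\infty$.

Write $M=\sup f$. This is finite for a uniformly continuous density: if $f$ varies by at most 1 on intervals of length $d$, then $d\{f(x)-1\}\le1$ for every $x$.

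**THEOREM A.** *Let $K$ satisfy* (K) *with $\int K=1$, and let $f$ be uniformly continuous. If $h\to0$ and $(nh)^{-1}\log n\to0$, then $\sup|f_n-f|\to0$ a.s.*

PROOF. Put

$$Y_i(x)=K\{(x-X_i)/h\}-\mathbb EK\{(x-X_i)/h\},\qquad S=\sum_{i=1}^nY_i=nh(f_n-\mathbb Ef_n).$$

The first term of $Y_i$ is right-continuous, is bounded by $V/2$ and has variation $V$. The second is an average of such functions, so it is right-continuous and obeys the same bounds. Also

$$\mathbb EY_i(x)^2\le v(x):=h\int K(u)^2f(x-hu)\,du\le hMR.\tag{3}$$

Proposition 1 therefore applies with $\sigma^2=hMR$. For $0<\varepsilon\le2MR/V$, take $\lambda=\pm\varepsilon/(2MR)$ in (2). Markov's inequality gives

$$\Pr(\sup|f_n-\mathbb Ef_n|>\varepsilon)\le14n\exp\{-nh\varepsilon^2/(4MR)\}.\tag{4}$$

Since $nh/\log n\to\infty$, the right side is eventually less than $n^{-2}$. By the Borel–Cantelli lemma, $\sup|f_n-\mathbb Ef_n|\to0$ a.s. Finally, $\mathbb Ef_n(x)=\int K(u)f(x-hu)\,du$ tends uniformly to $f(x)$ by Proposition 2. ∎

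Inequality (4) holds for every $n$ and $h$, and uses only (K) and the boundedness of $f$. Its factor $n$ is too large to give the exact rate, which is the subject of the next theorem. Related exact laws are due to Stute (1982b), Deheuvels (2000) and Giné and Guillou (2002). Keep the notation $S$ and $v$, and set

$$\ell=\log(1/h),\qquad a=(nh\ell)^{1/2},\qquad C_1=(2MR)^{1/2}.$$

Thus $S/a=(nh/\ell)^{1/2}(f_n-\mathbb Ef_n)$.

**THEOREM B.** *Let $K$ satisfy* (K)*, let $f$ be uniformly continuous, and let $h\to0$ and $\ell/(nh)\to0$. Then $a^{-1}\sup S\to C_1$ and $a^{-1}\inf S\to-C_1$ in probability. If also $\sum h^\Lambda<\infty$ for some $\Lambda>0$, then*

$$C_1\le\limsup_{n\to\infty}a^{-1}\sup|S|\le(1+\Lambda)^{1/2}C_1\quad\text{a.s.}\tag{5}$$

Silverman assumes that $h\to0$ and $(\log n)^2/(nh\ell)\to0$, which implies the condition used here. Indeed, for large $n$ the inequality $h\le1/n$ would give $nh\ell\le\log n$, contrary to his assumption. So eventually $\ell\le\log n$, and then $\ell/(nh)\le(\log n)^2/(nh\ell)$.

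The theorem follows from an upper and a lower bound. The first step of the upper bound is an oscillation estimate of the type studied by Stute (1982a).

**PROPOSITION 3.** *Under the hypotheses in the first sentence of Theorem* B*, if $\Lambda>0$ and $c>(1+\Lambda)^{1/2}C_1$, then $\Pr(\sup|S|>ca)=o(h^\Lambda)$.*

PROOF. Write $c=b+\eta$ with $b,\eta>0$ and $q:=(b/C_1)^2>1+\Lambda$. For a constant $\theta>0$ to be chosen, let

$$\omega=\sup\{|S(x)-S(y)|:|x-y|\le\theta h\}.$$

*The oscillation is small.* We may take $X_i=F^{-1}(\xi_i)$ with the $\xi_i$ independent and uniform on $(0,1)$. Put $G(t)=\sum_i(1\{\xi_i\le t\}-t)$. Since $K(z)=\int1\{u\le z\}\,dK(u)$,

$$S(x)=\int G\{F(x-hu)\}\,dK(u).$$

Let $N=\lfloor(M\theta h)^{-1}\rfloor$, so that $F$ changes by at most $1/N$ on an interval of length $\theta h$. An interval of length $1/N$ in $[0,1]$ is covered by two adjacent cells $[k/N,(k+1)/N]$. Hence $\omega\le3V\max_{0\le k<N}W_k$, where the variables

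$$W_k=\sup_{0\le t\le1/N}|G(k/N+t)-G(k/N)|$$

all have the same law.

Given the past at time $s$, each $\xi_i$ exceeding $s$ is uniform on $(s,1)$. So $G(t)/(1-t)=n-\#\{i:\xi_i>t\}/(1-t)$ is a martingale. For $N\ge2$ and $0<\mu\le1$, apply Doob's inequality to the submartingale $\exp\{\mu(1-1/N)|G(t)|/(1-t)\}$, and bound the exponential moment as in Proposition 1. This gives, for $z>0$,

$$\Pr(W_0>z)\le e^{-\mu z/2}\,\mathbb Ee^{\mu|G(1/N)|}\le2\exp(n\mu^2/N-\mu z/2).$$

Take $z=\eta a/(3V)$ and $\mu=zN/(4n)$, which tends to zero. Then

$$\Pr(\omega>\eta a)\le2N\exp\{-\eta^2Nh\ell/(144V^2)\}.$$

Since $Nh\to(M\theta)^{-1}$, we can fix $\theta$ so small that this is $o(h^\Lambda)$.

*A high interval is unlikely.* Put $\lambda=ba/(nhMR)$ and $\kappa=e^{\lambda V}$, so that $\lambda\to0$ and $\kappa\to1$. Note that $n\lambda^2hMR/2=q\ell$ and $\lambda ba=2q\ell$. For $|y|\le\lambda V$ we have $e^y\le1+y+\kappa y^2/2$. By (3) and the convexity of the exponential,

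$$\mathbb E\cosh\{\lambda S(x)\}-1\le\exp\Big\{\kappa q\ell\,\frac{v(x)}{hMR}\Big\}-1\le h^{-\kappa q}\,\frac{v(x)}{hMR}.$$

As $\int v=hR$, the variable $I=\int[\cosh\{\lambda S(x)\}-1]\,dx$ has mean at most $h^{-\kappa q}/M$.

If $\sup|S|>ca$ and $\omega\le\eta a$, then $|S|>ba$ on an interval of length $2\theta h$. In that case

$$I\ge2\theta h\{\cosh(2q\ell)-1\}\sim\theta h^{1-2q}.$$

By Markov's inequality this event has probability $O(h^{(2-\kappa)q-1})=o(h^\Lambda)$. ∎

The lower bound uses a truncated second moment of likelihood ratios. This device comes from nonparametric testing; see, for example, Dümbgen and Spokoiny (2001).

**PROPOSITION 4.** *Under the hypotheses in the first sentence of Theorem* B*, if $0<c<C_1$, then $\Pr(\sup S>ca)\to1$.*

PROOF. Bounded functions with compact support and zero integral are dense in $L^2$, since any integral can be cancelled by subtracting a small constant on a long interval. Choose such a function $\psi$ with $\int\psi^2=1$ and $\int K\psi$ close to $R^{1/2}$. Choose a bounded interval $J$ on which $f\ge M'>0$, with $M'$ close to $M$. Since $c<(2MR)^{1/2}$, these choices can be made so that some $\beta>0$ and $\gamma<1$ satisfy

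$$\beta\int K\psi>c,\qquad\beta^2/(2M')<\gamma.$$

Take points $x_1,\dots,x_N$, with $N$ of exact order $1/h$, such that the functions $y\mapsto\psi\{(x_j-y)/h\}$ have disjoint supports in $J$. Put $\tau=\beta\{\ell/(nh)\}^{1/2}$ and

$$g_j(y)=\tau\,\psi\{(x_j-y)/h\}/f(y)\quad(y\in J),$$

with $g_j=0$ off $J$. Then $\sup|g_j|=O(\tau)\to0$, $\int g_jf=0$ and $n\int g_j^2f\le\beta^2\ell/M'$.

For large $n$, let $Q_j$ be the law of a sample from the density $(1+g_j)f$. Its likelihood ratio is $L_j=\prod_i\{1+g_j(X_i)\}$. For $j\ne k$ we have $g_jg_k=0$, and so $\mathbb EL_jL_k=1$.

The following estimates are uniform in $j$. Under $Q_j$ the statistic $S(x_j)$, with its original centring, has mean $n\tau h\int K\psi=\beta a\int K\psi$ and variance $O(nh)=o(a^2)$. Since $(1+g)\log(1+g)=g+g^2/2+O(|g|^3)$, the variable $\log L_j$ has $Q_j$-mean at most $\{\beta^2/(2M')+o(1)\}\ell$. Its variance is $O(n\int g_j^2f)=O(\ell)$. By Chebyshev's inequality, the events

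$$A_j=\{S(x_j)>ca,\ L_j\le h^{-\gamma}\}$$

satisfy $\min_jQ_j(A_j)\to1$.

Let $Z=N^{-1}\sum_jL_j1_{A_j}$. Then $\mathbb EZ=N^{-1}\sum_jQ_j(A_j)\to1$ and $\mathbb EZ^2\le1+h^{-\gamma}/N\to1$. By the Cauchy–Schwarz inequality,

$$\Pr(\sup S>ca)\ge\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1.\qquad∎$$

To finish the proof of Theorem B, apply Proposition 3 with arbitrarily small $\Lambda$, and Proposition 4 to both $K$ and $-K$. This gives the two limits in probability. The lower bound in (5) follows by passing to an almost surely convergent subsequence. The upper bound follows from Proposition 3 and the Borel–Cantelli lemma.

## 4. Estimation of the derivatives

Following Bhattacharya (1967), estimate $f^{(r)}$ by $f_n^{(r)}$. The function $h^rf_n^{(r)}$ is (1) with $K^{(r)}$ in place of $K$. Neither (4) nor Proposition 4 requires the kernel to integrate to one, so both can be applied to it.

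**THEOREM C.** *Let $r\ge1$, and let $f$ have a uniformly continuous $r$th derivative. Let $K$ be $r$ times continuously differentiable, with $\int K=1$ and $K^{(r)}$ of bounded variation. Suppose that $K,\dots,K^{(r)}$ are integrable and vanish at $\pm\infty$, and that there is no neighborhood of zero on which the Fourier transform $\hat K$ equals one. Then the following are equivalent:*

(i) *$h\to0$ and $n^{-1}h^{-2r-1}\log(1/h)\to0$;*

(ii) *$\sup|f_n^{(r)}-f^{(r)}|\to0$ a.s.;*

(iii) *$\sup|f_n^{(r)}-f^{(r)}|\to0$ in probability.*

PROOF. First, $f,\dots,f^{(r)}$ are all bounded and uniformly continuous. To see this, let $\varphi$ be a smooth density with compact support. If $f^{(j)}$ is uniformly continuous, it differs by a bounded amount from the bounded function $f^{(j)}*\varphi=f*\varphi^{(j)}$. So $f^{(j)}$ is bounded and, if $j\ge1$, $f^{(j-1)}$ is Lipschitz. The claim follows by downward induction.

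Integration by parts now gives

$$\mathbb Ef_n^{(r)}(x)=\int K(u)f^{(r)}(x-hu)\,du.\tag{6}$$

By Proposition 2, this tends uniformly to $f^{(r)}$ if $h\to0$. The kernel $K^{(r)}$ satisfies (K), because $K$ is not a polynomial. From now on let $S$, $V$ and $R$ refer to $K^{(r)}$, so that $S=nh^{r+1}(f_n^{(r)}-\mathbb Ef_n^{(r)})$.

Assume (i). Then $nh^{2r+1}/\log n\to\infty$, since for each $n$ either $\log n\le(4r+2)\ell$ or $nh^{2r+1}>n^{1/2}$. Inequality (4), with $\varepsilon h^r$ in place of $\varepsilon$, gives for large $n$

$$\Pr(\sup|f_n^{(r)}-\mathbb Ef_n^{(r)}|>\varepsilon)\le14n\exp\{-nh^{2r+1}\varepsilon^2/(4MR)\}.$$

This is summable, so (ii) holds. Clearly (ii) implies (iii).

Assume (iii). The proofs that $h\to0$ and $nh^{r+1}\to\infty$ follow Silverman's ideas. If $h\to\infty$ along a subsequence, then $\sup|f_n^{(r)}|\to0$ along it. This forces $f^{(r)}=0$, which is impossible for a density.

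Suppose instead that $h\to h_0\in(0,\infty)$ along a subsequence. The variance of $f_n^{(r)}(x)$ then tends to zero. By (6), the integrable function $\int K(u)f(x-h_0u)\,du-f(x)$ has zero $r$th derivative, and so vanishes. Hence $\{\hat K(h_0s)-1\}\hat f(s)=0$ for all $s$. Since $\hat f\ne0$ near zero, this contradicts the assumption on $\hat K$.

Thus $h\to0$, the bias tends uniformly to zero, and

$$\sup|S|/(nh^{r+1})\to0\quad\text{in probability}.\tag{7}$$

The same holds for the process $S'$ obtained by replacing $X_1$ with an independent copy $X_1'$. Choose $u_0$ with $K^{(r)}(u_0)\ne0$. At $x=X_1+hu_0$,

$$S(x)-S'(x)=K^{(r)}(u_0)-K^{(r)}\{u_0+(X_1-X_1')/h\}\to K^{(r)}(u_0)\quad\text{a.s.}$$

Together with (7), this forces $nh^{r+1}\to\infty$.

It follows that $\ell/(nh)=h^r\ell/(nh^{r+1})\to0$, so Proposition 4 applies. Comparing it with (7) gives $a/(nh^{r+1})\to0$. The square of this ratio is $n^{-1}h^{-2r-1}\log(1/h)$, which proves (i). ∎

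## REFERENCES

[1] BERTRAND-RETALI, M. (1978). Convergence uniforme d'un estimateur de la densité par la méthode du noyau. *Rev. Roumaine Math. Pures Appl.* **23** 361–385.

[2] BHATTACHARYA, P. K. (1967). Estimation of a probability density function and its derivatives. *Sankhyā Ser. A* **29** 373–382.

[3] BIERMÉ, H. and DESOLNEUX, A. (2012). Crossings of smooth shot noise processes. *Ann. Appl. Probab.* **22** 2240–2281.

[4] DEHEUVELS, P. (2000). Uniform limit laws for kernel density estimators on possibly unbounded intervals. In *Recent Advances in Reliability Theory* 477–492. Birkhäuser, Boston.

[5] DEVROYE, L. P. and WAGNER, T. J. (1980). The strong uniform consistency of kernel density estimates. In *Multivariate Analysis V* 59–77. North-Holland, Amsterdam.

[6] DÜMBGEN, L. and SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

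[7] EINMAHL, U. and MASON, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

[8] GARSIA, A. M. (1970). Continuity properties of Gaussian processes with multidimensional time parameter. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* **2** 369–374.

[9] GINÉ, E. and GUILLOU, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 907–921.

[10] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **32** 111–131.

[11] NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theor. Probability Appl.* **10** 186–190.

[12] PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

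[13] POLLARD, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

[14] PORTIER, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

[15] ROSENBLATT, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27** 832–837.

[16] SILVERMAN, B. W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *Ann. Statist.* **6** 177–184.

[17] STUTE, W. (1982a). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86–107.

[18] STUTE, W. (1982b). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** 414–422.

[19] WIED, D. and WEISSBACH, R. (2012). Consistency of the kernel density estimator: a survey. *Statist. Papers* **53** 1–21.
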